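# Online Convex Optimization with Sublinearly Many Quantum Evaluation Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm for online convex optimization (OCO) is judged by its regret and by how often it evaluates the losses. He, Yang, Zhang and Li showed that $O(1)$ quantum evaluation queries per round, or $O(T)$ in all, give the optimal regret $O(\sqrt T)$. We ask whether the total can be $o(T)$. It can, provided that the adversary is oblivious and a query may address the last $W$ losses in superposition. For arbitrary Lipschitz convex losses in $n$ dimensions, we give an algorithm with regret $O(\sqrt T)$ and $\tilde O(T/W+n\sqrt T)$ queries. We also prove a matching lower bound: for every $W\le T/n$, the optimal number of queries is $\tilde\Theta(\min\{T,\;T/W+n\sqrt T\})$. A classical player needs $\Omega(T)$ queries even if each query returns an entire loss function. So does a quantum player whose adversary sees the current prediction.

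## 1 Introduction

Online convex optimization is a standard model of sequential decision making. A player repeatedly picks a point and suffers a convex loss, and tries to do nearly as well as the best fixed point. When the losses are expensive to evaluate, two quantities matter: the regret and the total number of evaluations.

He, Yang, Zhang and Li [17] brought quantum evaluation oracles into this model. They recover a gradient from four queries and run online gradient descent, which gives the optimal regret with $O(T)$ queries. They conclude that a quantum evaluation oracle matches a classical gradient oracle, and they treat the count $O(T)$ as final.

In this paper, we ask how many quantum queries the optimal regret really requires. If a query can touch only the current loss, $\Omega(T)$ are needed, because a constant fraction of the losses must be inspected. We therefore let a query carry a round index, which ranges over a window of recent rounds. A window does not reduce the classical count. We show that it reduces the quantum count to about $n\sqrt T$, and that this is tight unless the window covers more than a $1/n$ fraction of the game.

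The main difficulty is nonlinearity. Quantum mean estimation can track a sum of fixed gradients. For convex losses, however, the gradients depend on where they are taken, and those points depend on earlier estimation errors. We hold the evaluation point fixed for a phase, and end the phase only when the player has gained enough to pay for its errors. In the lower bound, nonlinearity lets the adversary pose about $n/\log T$ successive estimation problems, each in all $n$ dimensions.

Section 1 continues with the setting, the results and related work. Section 2 treats classical oracles, and Section 3 treats quantum oracles. The main theorems are proved in the text and the remaining statements in Appendix A.

### 1.1 Problem Setting and Our Results

Let $K\subset\mathbb R^n$ be compact and convex, with Euclidean diameter at most $D$, and let $T\ge2$. In round $t$ the player predicts $x_t\in K$ and suffers $f_t(x_t)$. Each $f_t:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz, and need not be smooth. The player knows $K,D,G,T$. We study the expectation of

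$$\mathrm{regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in K}\sum_{t=1}^T f_t(x).$$

Except in Section 3.4, the adversary is *oblivious*: it fixes all losses in advance.

The player learns about the losses only through queries. After round $t$, it may apply the *quantum evaluation oracle with window $W$*,

$$U_t\,|s,x,q\rangle=|s,x,q+f_s(x)\rangle\qquad\text{for }\max\{0,t-W\}<s\le t,$$

or its inverse. The oracle acts as the identity for other $s$. The case $W=1$ is the oracle of [17]. Arguments and values are fixed-point numbers whose precision the player chooses.

The player decides classically when to query. Computation between queries is unrestricted, and quantum memory may be kept across rounds. The *query complexity* is the largest total number of calls on any run. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

**Result 1.** (Informal version of Theorem 2) For every integer $1\le B\le W$, there is a quantum algorithm with $\tilde O(T/B)$ queries and regret $O(DG\sqrt T)+\tilde O(DG\,nB)$.

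Classically, reducing the number of queries by a factor $B$ multiplies the regret by $\sqrt B$. Here the price is additive. Its linear dependence on $n$ is necessary.

**Result 2.** (Informal version of Theorem 3 and Corollary 1) For $W\le T/n$, the query complexity of regret $O(DG\sqrt T)$ is $\tilde\Theta(\min\{T,\;T/W+n\sqrt T\})$.

The revised version of [17] allows a *completely adaptive* adversary, which sees $x_t$ before choosing $f_t$. Against that adversary the count in [17] is optimal.

**Result 3.** (Informal version of Theorem 4) Against a completely adaptive adversary, regret $O(DG\sqrt T)$ requires $\Omega(T)$ quantum queries, even for $n=1$ and $W=T$.

Two consequences are worth noting.

- With a window, the quantum evaluation oracle is strictly stronger than the classical gradient oracle. In fixed dimension the separation is quadratic, up to logarithms.
- A window of about $\sqrt T/n$ rounds already gives the count $\tilde O(n\sqrt T)$. If $f_s$ is computed from a data record by a fixed circuit, a query is a lookup in a short buffer followed by one run of that circuit. Even with lookup circuits of linear size, our algorithm accesses each record only $O(\log^2T)$ times.

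### 1.2 Related work

Prediction with a limited number of observations is known as label-efficient prediction. Cesa-Bianchi, Lugosi and Stoltz [8] established the classical rate $T/\sqrt Q$ for $Q$ observations. The quantum online algorithms for convex losses [17], exp-concave losses [16] and hedging [23] reduce the cost of a round, but query in every round. To our knowledge, $O(T)$ was the best published total for general convex losses.

Speedups in the accuracy $\epsilon$ are known offline. Building on multivariate mean estimation [10], Sidford and Zhang [25] solved stochastic convex optimization with $\tilde O(n^{3/2}/\epsilon)$ quantum queries. They also proved a lower bound of $\Omega(\sqrt n/\epsilon)$ for $\epsilon=O(n^{-1/2})$. Marsden, O'Carroll, Sidford and Zhang [21] improved the upper bound to $\tilde O(n/\epsilon)$. In terms of the average regret $\epsilon$, Theorem 2 attains this count on adversarial sequences in one pass. Theorem 3 shows that the count is optimal in the online model.

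Our algorithm uses Jordan's gradient circuit [18] at a random point, as in [17, 19, 26], and averages inside the phase, as in [10]. Accumulating phases along a stream also appears in [27], where the aim is to save memory. Binary-tree aggregation comes from differential privacy [9, 11], and gives an additive price for linear losses [1].

Paying for restarts with negative regret appears in bandit convex optimization [7]. Closest to our phases is the work of Asi et al. [2], where gains against a frozen exponential-weights distribution pay for refreshing it. Their algorithm observes the losses in full and aims at privacy.

The hidden penalty in our lower bound is a simple relative of the wall function of [6], which was used against quantum algorithms in [14]. Lemma 7 is a direct product statement in the spirit of [24].

## 2 Online convex optimization with few classical queries

This section records the classical baseline and two elementary quantum bounds that come from the same instance. The arguments are standard [8, 22].

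**Theorem 1.** *Let $K=[-1,1]$, let each loss be $x$ or $-x$, and let $Q\ge1$.*

*(a) A classical player that inspects at most $Q$ past losses, each in full, has worst-case expected regret at least $T/(8\sqrt Q)$.*

*(b) A quantum player with window $W$ and $Q$ queries has worst-case expected regret at least $\max\{T/(8\sqrt{QW}),\;T/(4\pi Q)\}$.*

The proof is in Appendix A. Thus regret $O(\sqrt T)$ requires $\Omega(T)$ classical queries and $\Omega(T/W+\sqrt T)$ quantum queries.

The rate in (a) is attained by *sampled gradient descent*. Split the game into $Q$ batches, play one point per batch, and update it by online gradient descent [28] with the gradient of one uniformly random loss in the batch. The expected regret is $O(DG\,T/\sqrt Q)$. By Lemma 2 below, each gradient costs four quantum evaluation queries.

## 3 Online convex optimization with few quantum queries

This section proves Results 1–3. Subsection 3.1 develops the subroutines, and Subsection 3.2 gives the algorithm and its regret. Subsections 3.3 and 3.4 contain the lower bounds.

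In the first two subsections we rescale so that $D=G=1$. By passing to its affine hull, we assume that $K$ has nonempty interior.

### 3.1 Accumulating gradients

A convex function is almost affine near a random point. The following form of this fact is essentially that of [19, 26]. Here $B_\infty(x,r)$ is the cube with center $x$ and radius $r$.

**Lemma 1.** *If $f$ is convex and $1$-Lipschitz and $z$ is uniform in $B_\infty(x,r_1)$, then*
$$\mathbb E\sup_{\|v\|_1\le r_2}\big|f(z+v)-f(z)-\langle\nabla f(z),v\rangle\big|\le nr_2^2/r_1 .$$

Put $r=1/(6T)$ and $\delta=T^{-4}$. An *anchor near $x$* is a uniform point $z\in B_\infty(x,r/\sqrt n)$, so $\|z-x\|\le r$. Almost surely all losses are differentiable at $z$. We write
$$g_t=\nabla f_t(z),\qquad \ell_t(y)=f_t(z)+\langle g_t,y-z\rangle,\qquad \Delta_t=f_t-\ell_t\ge0 .$$

The circuit in [17] is measured in every round. If the measurement is postponed, the gradients add up in the phase, and the measurement noise is incurred only once.

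**Lemma 2.** *For $\sigma\in(0,1]$ there is a quantum register, called an accumulator, with two operations.*

- *$\mathrm{Add}(I)$ takes a nonempty set $I$ of rounds in the current window. It costs $O(\sigma^{-1}\log T)$ queries, or four queries if $|I|=1$.*
- *$\mathrm{Read}$ returns a vector and resets the register. It costs no queries.*

*With probability at least $1-\delta$ over the anchor, the following holds. If $I_1,\dots,I_m$ were added since the last reset, with $m\le T$, then the law of the reading is within total variation distance $\delta$ of*
$$\mathcal N\Big(\sum_{j=1}^m\frac1{|I_j|}\sum_{t\in I_j}g_t,\ \sigma^2I_n\Big).$$

Taking $|I|=1$ and $\sigma$ small recovers a single gradient to any prescribed accuracy. Two such gradients give a lower bound on the nonlinear part $\Delta_t$. A *hinge* is a function $\max\{0,a\}$, where $a$ is affine and $2$-Lipschitz.

**Lemma 3.** *Let $\mu,y\in K$, let $z$ be an anchor near $\mu$, and let $t$ be in the window. With $O(1)$ queries one can compute a hinge $h$ such that, with probability $1-O(\delta)$,*
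$$h\le\Delta_t\ \text{ on }K,\qquad h(\mu)=0,\qquad h(y)\ge\Delta_t(y)-1/T .$$

We also need standard properties of log-concave measures. Write $\langle a,b\rangle_\Sigma=a^\top\Sigma b$ and $\|a\|_\Sigma^2=\langle a,a\rangle_\Sigma$.

**Lemma 4.** *Let $p$ have density proportional to $e^{-\lambda\|x-x_0\|^2/2-V(x)}$ on $K$, where $V$ is finite and convex. Let $\mu$ and $\Sigma$ be its mean and covariance.*

*(a) $0\prec\Sigma\preceq I_n/\lambda$.*

*(b) If $\|y-\mu\|_{\Sigma^{-1}}\le1/10$, then every closed half-space containing $y$ has $p$-measure at least $1/4$. In particular, $y\in K$.*

*(c) If $\|a\|_\Sigma\le1/2$, then $\mathbb E_{x\sim p}\,e^{\langle a,x-\mu\rangle}\le e^{6\|a\|_\Sigma^2}$.*

Lemmas 1–4 are proved in Appendix A.

### 3.2 General convex loss functions

Divide the game into $N=\lfloor T/B\rfloor$ batches of $B$ rounds, and play arbitrarily in any remaining rounds. Consecutive batches form phases. Set
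$$L=\lfloor\log_2T\rfloor+1,\qquad \rho=\sqrt n+\sqrt{2\ln(1/\delta)},\qquad \eta=100,\qquad\theta=10^{-5},$$
$$\lambda=\max\big\{\sqrt T/B,\ (4\eta L\rho/\theta)^2\big\},\qquad \zeta=L\rho/\sqrt\lambda .$$
Then $1/\sqrt\lambda\le\zeta\le\theta/400$. The constants are not optimized. Let $2^{l(j)}$ denote the largest power of two dividing $j$.

**Algorithm 1**

**Require:** convex set $K$, horizon $T$, batch length $B\le W$, a point $x_0\in K$

**Ensure:** $x_1,\dots,x_T$

1. Let $p$ have density proportional to $e^{-\lambda\|x-x_0\|^2/2}$ on $K$.
2. *Start a phase.* Compute the mean $\mu$ and covariance $\Sigma$ of $p$. Draw an anchor $z$ near $\mu$. Prepare accumulators $A_0,\dots,A_{L-1},A_*$ at $z$ with $\sigma=1$. Set $\hat S_0=0$, $w=0$ and $j=1$.
3. Let $I_j$ be the next batch. Draw $s,s'\in I_j$ uniformly and independently.
4. For $t\in I_j$, play
$$x_t=\mu-\eta\,\Sigma\big(\hat S_{j-1}+\mathbf 1[t>s]\,\hat g\big).$$
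Here $\hat g$ is an estimate of $g_s$ with accuracy $1/T$. It is computed after round $s$ and projected onto the unit ball.
5. After the batch, compute a hinge $h_j$ for the loss $f_{s'}$ and the point $y=x_{s'}$. Add $w_j=h_j(x_{s'})$ to $w$.
6. Add $I_j$ to every accumulator. Read $A_0,\dots,A_{l(j)}$, and set $\hat S_j=\hat S_{j-2^{l(j)}}+(\text{reading of }A_{l(j)})$.
7. If $\|\hat S_j\|_\Sigma\le\theta$, $w\le49\theta^2$ and a batch remains, increase $j$ and go to Step 3.
8. *End the phase.* Let $\tilde S$ be the reading of $A_*$, and put $\Psi(x)=\langle\tilde S,x-\mu\rangle+\sum_{i\le j}h_i(x)$. Multiply $p$ by $e^{-\Psi}$ and normalize. If a batch remains, go to Step 2.

We first count the queries. Each batch uses $O(1)$ queries in Steps 4 and 5, and $L+1$ additions in Step 6. The total is $O((T/B)\log^2T)$.

Each $\Psi$ is convex, so Lemma 4 always applies to $p$. The predictions lie in $K$ because
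$$\|x_t-\mu\|_{\Sigma^{-1}}\le\eta(\theta+\zeta)\le0.002. \tag{1}$$

For the regret, it suffices to study an *ideal run*, defined as follows. Every reading that is used equals the exact sum plus fresh independent noise. This noise is a standard Gaussian conditioned to have norm at most $\rho$. Every $\hat g$ has the stated accuracy, and every hinge satisfies Lemma 3.

The accumulators are separate registers, and a standard Gaussian has norm above $\rho$ with probability at most $\delta$. Replacing faulty outputs by correct ones therefore couples the real run to an ideal run, except with probability $O(T\delta)$. Since $|\mathrm{regret}_T|\le T$, the two expected regrets differ by $O(1)$.

Fix a phase of the ideal run, and condition on the past and on its anchor. The adversary is oblivious, so $g_t,\ell_t,\Delta_t$ are now fixed for all future $t$. Let $\tau$ be the number of batches in the phase, and put
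$$\bar g_j=\frac1B\sum_{t\in I_j}g_t,\qquad S_j=\sum_{i\le j}\bar g_i .$$
Let $\xi_i$ be the noise in the reading used after batch $i$, and let $b(i)=i+2^{l(i)}$. Unrolling Step 6 gives
$$\hat S_j=S_j+\sum_{i:\ i\le j<b(i)}\xi_i . \tag{2}$$
The sum has at most $L$ terms, one for each binary digit $1$ of $j$. Together with the stopping rule and $\|\bar g_j\|_\Sigma\le\zeta$, this yields
$$\|\hat S_j-S_j\|_\Sigma\le\zeta,\qquad\|S_j\|_\Sigma\le\theta+2\zeta\qquad(j\le\tau). \tag{3}$$

The next lemma shows that the player gains when the linear part moves, and pays for the nonlinear part. From now on $w$ denotes its value at the end of the phase.

**Lemma 5.** *Let $\Phi=\frac1B\sum_t\big(f_t(x_t)-\ell_t(\mu)\big)$, summed over the phase, and let $\alpha=2\eta/(\lambda B)+1/T$. Then*
$$\mathbb E\,\Phi\le\mathbb E\Big[w-\frac\eta2\|S_\tau\|_\Sigma^2+\alpha\tau\Big]+\theta^2 .$$

The exponential-weights potential pays for the nonlinear part twice over.

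**Lemma 6.** *The quantity $M=-\ln\mathbb E_{x\sim p}\,e^{-\Psi(x)}$ satisfies $M\ge2w-48\theta^2$.*

Both lemmas are proved in Appendix A. We can now bound the regret.

**Theorem 2.** *For every integer $1\le B\le\min\{W,T\}$, Algorithm 1 makes $O((T/B)\log^2T)$ queries. Against every oblivious adversary, its expected regret is*
$$O\Big(DG\big(\sqrt T+B\,(n+\log T)\log^2T\big)\Big).$$

*Proof.* By Lemmas 5 and 6, in each phase
$$\mathbb E[\Phi-M]\le\mathbb E\Big[\Big(49\theta^2-w-\frac\eta2\|S_\tau\|_\Sigma^2\Big)+\alpha\tau\Big].$$
If the phase is not the last, then $w>49\theta^2$ or $\|\hat S_\tau\|_\Sigma>\theta$. In the second case, (3) gives
$$\frac\eta2\|S_\tau\|_\Sigma^2\ge50(399/400)^2\theta^2>49\theta^2.$$
So the term in parentheses is negative except in the last phase, where it is at most $1$. Summing over the phases, indexed by $k$, gives
$$\mathbb E\sum_k\Phi_k\le\mathbb E\sum_kM_k+1+\alpha N. \tag{4}$$

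Let $F=\sum_{t\le NB}f_t$, and let $x^*$ minimize $F$ on $K$. Let $\nu$ be uniform on $x^*+(K-x^*)/T$. Then $\mathbb E_\nu F\le F(x^*)+1$.

The initial distribution $p_1$ has density at least $e^{-\lambda/2}/\mathrm{vol}(K)$, so $\mathrm{KL}(\nu\|p_1)\le\lambda/2+n\ln T$. The normalizing constants telescope, and Jensen's inequality gives
$$\sum_kM_k=-\ln\mathbb E_{p_1}e^{-\sum_k\Psi_k}\le\mathbb E_\nu\sum_k\Psi_k+\frac\lambda2+n\ln T. \tag{5}$$

Fix $x\in K$ and a phase. The noise in $\tilde S$ has mean zero and is independent of $\tau$. Also $h_j(x)\le\Delta_{s'}(x)$, and $s'$ is uniform given that batch $j$ is reached. Hence, with sums over the phase,
$$\mathbb E\,\Psi(x)\le\mathbb E\,\frac1B\sum_t\big(\langle g_t,x-\mu\rangle+\Delta_t(x)\big)=\mathbb E\,\frac1B\sum_t\big(f_t(x)-\ell_t(\mu)\big). \tag{6}$$

Combine (4)–(6), noting that $\nu$ is deterministic. The terms $\ell_t(\mu)$ cancel. Multiplying by $B$, and allowing $B$ for the leftover rounds, we obtain
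$$\mathbb E\,\mathrm{regret}_T\le B\Big(\frac\lambda2+n\ln T+2\Big)+\frac{2\eta T}{\lambda B}+O(1).$$
Finally, $\sqrt T\le\lambda B\le\sqrt T+O(B(n+\log T)\log^2T)$. ∎

### 3.3 A matching lower bound

We use two standard tools. For fixed losses, deferring measurements turns a player with at most $q$ calls into a $q$-query algorithm. Its oracle has the form $\sum_s|s\rangle\langle s|\otimes V_s$, where $V_s$ depends only on $f_s$.

- **Polynomial method [3].** If each loss comes from a finite set, the final amplitudes have degree at most $q$ in the indicator variables of the losses. Output probabilities have degree at most $2q$.
- **Hybrid argument [4].** Suppose two oracles agree outside a set $Z$ of pairs $(s,x)$. Let $\pi_j$ be the probability that measuring the $j$th query, in the run with the first oracle, gives a pair in $Z$. Then the two output laws are within total variation distance $2\sum_j\sqrt{\pi_j}$.

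To apply the hybrid argument, we need an estimation bound with exponentially small success probability.

**Lemma 7.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\beta\in(0,1]$, let $b$ be uniform in $\{\pm1\}^n$, and put $v=b/\sqrt n$. Given $b$, let $g_1,\dots,g_m$ be independent with*
$$\Pr[g_t=\pm e_l]=\frac{1\pm\beta b_l}{2n}\qquad(l=1,\dots,n). \tag{7}$$
*If an algorithm makes $q\le c_0n/\beta$ quantum queries to this string and outputs $y\in\mathbb R^n$, then*
$$\Pr\big[\langle v,y\rangle>\|y\|/5\big]\le3e^{-n/100}.$$

The proof is in Appendix A. We now place $k$ such problems in one game.

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following holds. Let $k$ be an integer with $1\le k\le n/(C\ln T)$, and suppose $W\le T/(2k)$ or $k=1$. Let $nk\le Q\le T$. Then every quantum player on the unit ball with window $W$ and $Q$ queries has expected regret at least $c\,T\sqrt{nk}/Q$ on some fixed sequence of $2$-Lipschitz convex losses.*

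*Proof.* We construct a distribution over loss sequences. Put
$$m=\Big\lfloor\frac T{2k}\Big\rfloor,\qquad q=\Big\lfloor\frac{4Q}k\Big\rfloor,\qquad\beta=\frac{c_0nk}{4Q},\qquad\epsilon=\frac\beta{\sqrt n},\qquad\gamma=\frac1{2\sqrt k}.$$
There are $k$ stages. Each consists of $m$ *active* rounds followed by $m$ rounds with zero loss. Leftover rounds have zero loss and join the last stage. By the assumption on $W$, a query in stage $i$ cannot reach an active round of another stage.

Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm1/\sqrt n\}^n$. Define
$$o_i=\gamma\sum_{j\le i}v_j,\qquad u_i=\gamma\sum_{j>i}v_j,\qquad\omega_i(y)=\max\big\{\langle a,y\rangle:\ \|a\|\le1,\ \langle a,u_i\rangle\le\gamma/4\big\}.$$
The function $\omega_i$ is convex and $1$-Lipschitz, and $\omega_i(u_i)\le\gamma/4$. Moreover,
$$\omega_i(y)=\|y\|\quad\text{whenever}\quad\langle u_i,y\rangle\le\gamma\|y\|/4. \tag{8}$$
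By Hoeffding's inequality, a vector $y$ independent of $u_i$ violates this condition with probability at most $p_1=e^{-n/(32k)}$.

In an active round $t$ of stage $i$, draw $g_t$ from (7) with $b=\sqrt n\,v_i$, so that its mean is $\epsilon v_i$. With $y=x-o_{i-1}$, set
$$f_t(x)=\epsilon\max\{\omega_i(y)/5,\ \langle v_i,y\rangle-\gamma\}-\langle g_t,y\rangle .$$
This loss is convex and $2$-Lipschitz. Its mean given $v_1,\dots,v_k$ is
$$\bar f_i(x)=\epsilon\max\{\omega_i(y)/5-\langle v_i,y\rangle,\ -\gamma\}. \tag{9}$$

Write $y_t=x_t-o_{i-1}$. Call a stage *light* if the player makes at most $q$ queries in it. Fewer than $k/4$ stages are not light. We claim that the following events all hold with probability at least $1-T^{-3}$.

- **E1.** $\|o_k\|\le1$, and $\langle v_i,u_i\rangle\ge-\gamma/4$ for all $i$.
- **E2.** $\omega_i(y_t)=\|y_t\|$ in every active round.
- **E3.** $\langle v_i,y_t\rangle\le\|y_t\|/5$ in every active round of a light stage.

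*Event E1.* We have $\|o_k\|^2=\frac1{4n}\sum_lZ_l^2$, where the $Z_l$ are independent and $1$-subgaussian. Since $\mathbb Ee^{Z_l^2/4}\le\sqrt2$, we get $\Pr[\|o_k\|>1]\le(\sqrt2/e)^n\le e^{-n/2}$. So E1 fails with probability at most $e^{-n/2}+kp_1$.

*Event E2.* In *Game 1*, the oracle uses $\|\cdot\|$ in place of every $\omega_i$. The events E1–E3 keep their definitions. In this game, the player's state during stage $i$ and the point $o_{i-1}$ are jointly independent of $u_i$. Hence E2 fails in Game 1 with probability at most $Tp_1$.

Now view the run as $Q$ query slots after each round, where unused slots carry a dummy index. In each slot of Game 1, a measured query violates the condition in (8) with average probability at most $p_1$. The hybrid argument and Jensen's inequality show that the joint laws of the input and the transcript, in Game 1 and in the real game, are within $2T^2\sqrt{p_1}$.

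*Event E3.* Fix a stage $i$ of Game 1, and condition on all earlier stages. These are independent of $v_i$. Stop the player just before its $(q+1)$st query in the stage.

In *Game 2*, replace the losses of this stage by $\epsilon\|y\|/5-\langle g_t,y\rangle$. The two oracles differ only in the cone $\langle v_i,y\rangle>\|y\|/5$. The oracle of Game 2 depends only on the string $(g_t)$, and $q\beta\le c_0n$. By Lemma 7, each measured query and each prediction in Game 2 lies in the cone with probability at most $p_2=3e^{-n/100}$. A second hybrid argument shows that E3 fails in stage $i$ of Game 1 with probability at most $mp_2+2q\sqrt{p_2}$.

Since $n\ge Ck\ln T$, all these errors sum to at most $T^{-3}$ when $C$ is large. This proves the claim.

*The regret.* Let $x^\circ=o_k$ if $\|o_k\|\le1$, and $x^\circ=0$ otherwise. Given the $v_i$, the vector $g_t$ is independent of $x_t$ and $x^\circ$. Thus
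$$\mathbb E\,\mathrm{regret}_T\ge\mathbb E\,X,\qquad X=\sum_{i}\ \sum_{t\text{ active in stage }i}\big(\bar f_i(x_t)-\bar f_i(x^\circ)\big).$$

On E1, the comparator has offset $y=\gamma v_i+u_i$ in stage $i$, and
$$\frac{\omega_i(y)}5-\langle v_i,y\rangle\le\frac{\gamma+\gamma/4}5-\gamma+\frac\gamma4=-\frac\gamma2 .$$
Hence $\bar f_i(x^\circ)\le-\epsilon\gamma/2$. By (9), the player's mean loss is always at least $-\epsilon\gamma$. On E2 and E3, it is nonnegative in light stages. So $X\ge\epsilon\gamma mk/4$ when all three events hold.

In every case $\bar f_i(x^\circ)\le2\epsilon(1+\gamma k)\le6\epsilon\gamma k$, and so $X\ge-7\epsilon\gamma mk^2$. For large $C$ the hypotheses force $T\ge8$. Therefore
$$\mathbb E X\ge\epsilon\gamma mk\Big(\frac14-\frac{8k}{T^3}\Big)\ge\frac{\epsilon\gamma mk}8\ge\frac{c_0}{256}\cdot\frac{T\sqrt{nk}}Q .$$
Some fixed sequence attains this average. ∎

Together, the upper and lower bounds determine the trade-off.

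**Corollary 1.** *There is an absolute constant $C_1$ such that, for $W\le T/n$, the following hold in the worst case over $K$.*

*(a) For every fixed $C_2\ge C_1$, the query complexity of expected regret $C_2DG\sqrt T$ is*
$$\tilde\Theta\big(\min\{T,\ T/W+n\sqrt T\}\big).$$

*(b) For $C_1(T/W)\log^2T\le Q\le T$, the minimax expected regret with $Q$ queries is*
$$\tilde\Theta\Big(DG\big(\sqrt T+\min\{T/\sqrt Q,\ nT/Q\}\big)\Big).$$

*Proof.* We begin with the upper bounds. Let $B_0=\sqrt T/((n+\log T)\log^2T)$. For (a), use Theorem 2 with $B=\min\{W,\lfloor B_0\rfloor\}$ if $B_0\ge1$. Otherwise use one gradient per round. For (b), use the better of sampled gradient descent and Theorem 2 with $B=\Theta((T/Q)\log^2T)$.

For the lower bounds, let $Q\le T$ and $d=\min\{n,\lfloor\sqrt Q\rfloor\}$. We claim that the regret is $\Omega(DG\,dT/(Q\log T))$. If $d<C\ln T$, this follows from Theorem 1(b). Otherwise apply Theorem 3 in dimension $d$ with $k=\lfloor d/(C\ln T)\rfloor$. Its hypotheses hold because $dk\le Q$ and $k\le n/2\le T/(2W)$.

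Theorem 1(a), with all $T$ losses inspected, also gives regret $\Omega(DG\sqrt T)$. This proves (b).

For (a), the claim forces $Q=\Omega(d\sqrt T/\log T)$. Hence $Q=\Omega(n\sqrt T/\log T)$ or $Q=\Omega(T/\log^2T)$. Theorem 1(b) adds $Q=\Omega(T/W)$. ∎

### 3.4 Completely adaptive adversaries

An adversary that sees $x_t$ can force the player to track a random walk with bounded average error. Let $r_1,\dots,r_T$ be independent uniform signs, let $\Gamma$ be a positive integer, and put $\operatorname{sgn}0=1$. Starting from $S_0=0$, define
$$a_t=S_{t-1}+\Gamma x_t,\qquad g_t=\tfrac12(r_t+\operatorname{sgn}a_t),\qquad S_t=S_{t-1}+g_t. \tag{10}$$
A fixed sequence of predictions is very unlikely to track this walk.

**Lemma 8.** *Let $A\ge1$ and $k=\lceil256(2A+1)^2\rceil$. For fixed $x_1,\dots,x_T$, the probability that $|a_t|\le A$ in at least half of the rounds is at most $16k\,2^{-\lfloor T/k\rfloor}$.*

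The proof is in Appendix A. We combine it with the dimension bound of [13].

**Theorem 4.** *Let $K=[-1,1]$ and $W=T$, and fix $C\ge1$. Suppose a quantum player has expected regret at most $C\sqrt T$ against every completely adaptive adversary with $1$-Lipschitz linear losses. Then its query complexity is $\Omega(T)$, with a constant depending only on $C$.*

*Proof.* Let $Q$ be the query complexity. We may assume $1\le Q\le T$. Put $\Gamma=\lceil4C\sqrt T\rceil$. The adversary plays $f_t(x)=g_tx$ according to (10) until $|S_t|=\Gamma$, and plays $g_t=0$ afterwards.

Since $\sum_tg_tS_{t-1}\le S_T^2/2\le\Gamma|S_T|/2$, we have
$$\mathrm{regret}_T=\sum_tg_tx_t+|S_T|\ge\frac1\Gamma\sum_tg_ta_t+\frac{|S_T|}2 .$$
While (10) is in force, the conditional mean of $g_ta_t$ is $|a_t|/2$. Summing over those rounds gives
$$\mathbb E\Big[\frac1\Gamma\sum_t|a_t|+|S_T|\Big]\le2C\sqrt T\le\frac\Gamma2 .$$
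By Markov's inequality, with probability at least $1/2$ the adversary never stops and $\sum_t|a_t|<\Gamma^2\le25C^2T$. In that case $|a_t|\le A=50C^2$ in at least half of the rounds.

For a fixed string $g\in\{-1,0,1\}^T$, the player's final state is a sum of vector-valued functions, each depending on at most $Q$ coordinates of $g$. So all these states lie in one subspace $V$ with
$$\dim V\le\sum_{j\le Q}\binom Tj2^j\le(2eT/Q)^Q .$$
Let $\Pi$ be the measurement that yields $x=(x_1,\dots,x_T)$, and let $P_V$ be the projector onto $V$. Every law $P(dx\mid g)$ is bounded by the measure $\operatorname{tr}(\Pi(dx)P_V)$, whose total mass is $\dim V$.

By causality, the joint law of $(r,x)$ in the adaptive game is $2^{-T}P(dx\mid g(r,x))$. Lemma 8 therefore gives
$$\tfrac12\le(2eT/Q)^Q\cdot16k\,2^{-\lfloor T/k\rfloor}.$$
Since $k$ depends only on $C$, this forces $Q=\Omega(T)$. ∎

## 4 Conclusion

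We studied the total number of quantum evaluation queries needed in online convex optimization. For oblivious adversaries and windows $W\le T/n$, the optimal regret costs $\tilde\Theta(\min\{T,\;T/W+n\sqrt T\})$ queries. The saving disappears if the queries are classical, if the window is constant, or if the adversary is completely adaptive.

Several questions remain open. For $W>T/n$, Theorem 2 still applies, but Theorem 3 leaves a gap of up to $\tilde O(\sqrt n)$. We have not treated adversaries that see only past predictions. Finally, we count only queries and compute means and covariances exactly, so the best running time at this query complexity is also open.

## A Proofs of lemmas and theorems

**Theorem 1.**

*Proof.* Draw a uniform sign $b$. Let $f_t(x)=z_tx$, where the $z_t$ are independent signs with mean $\beta b$. Comparing with the point $-b$ gives
$$\mathbb E\,\mathrm{regret}_T\ge\beta\sum_t\Big(1-\tfrac12\big|\mathbb E[x_t\mid b=1]-\mathbb E[x_t\mid b=-1]\big|\Big). \tag{11}$$

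For (a), take $\beta=1/(4\sqrt Q)$. Each inspected sign contributes at most $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$ to the relative entropy between the two transcripts. By Pinsker's inequality, their total variation distance is below $1/2$. So (11) is at least $\beta T/2$.

For (b), a quantum query can be simulated after inspecting $W$ losses, which gives the first bound. For the second, let the signs have mean $\sin\phi$. Then $\mathbb Ex_t$ is a trigonometric polynomial in $\phi$ of degree at most $2Q$, bounded by $1$. By Bernstein's inequality, its derivative is at most $2Q$ in absolute value. So the difference in (11) is at most $4Q\arcsin\beta\le2\pi Q\beta$. Take $\beta=1/(2\pi Q)$. ∎

**Lemma 1.**

*Proof.* The expression inside the absolute value is nonnegative and convex in $v$. Its supremum is attained at some $\pm r_2e_i$, and is therefore at most
$$\sum_i\big(f(z+r_2e_i)+f(z-r_2e_i)-2f(z)\big).$$
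For a convex $1$-Lipschitz function $\varphi$ on $\mathbb R$, the second difference at $a$ equals $\int(r_2-|a-b|)_+\,\varphi''(db)$. Its integral over $a$ is $r_2^2\varphi''(\mathbb R)\le2r_2^2$. The coordinate $z_i$ has density at most $1/(2r_1)$, so each summand has mean at most $r_2^2/r_1$. ∎

**Lemma 2.**

*Proof.* Let $\psi\in L^2(\mathbb R^n)$ be the unit vector proportional to $e^{-\sigma^2\|u\|^2}$. Measuring $e^{i\langle S,u\rangle}\psi$ in the Fourier basis gives exactly $\mathcal N(S,\sigma^2I_n)$. We approximate this state, where $S$ is the required mean.

Let $\kappa=\delta/(10T)$. Partition a large cube into cells of diameter at most $\kappa$, chosen so that some normalized step function $\psi'$ on the cells is within $\kappa$ of $\psi$. The register is the finite-dimensional space of these step functions, initialized to $\psi'$. Read is the Fourier measurement restricted to this space, and uses no oracle.

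For $u$ in the cube, let $[u]$ be the center of its cell. Put
$$d_t(u)=\big(f_t(z+h[u])-f_t(z)\big)/h .$$
By Lemma 1, the expectation of $\sup_u|d_t(u)-\langle g_t,[u]\rangle|$ is $O(h)$, with a constant that does not depend on the losses. Choose $h$ small and the precision high. Markov's inequality and a union bound then show that, with probability $1-\delta$ over $z$, the computed values satisfy
$$|d_t(u)-\langle g_t,u\rangle|\le2\kappa\qquad\text{for all }t\text{ and all }u\text{ in the cube}.$$

For $I=\{t\}$, compute $d_t(u)$, apply the phase $e^{id_t(u)}$, and uncompute. This takes four queries.

For larger $I$, clip $d_t$ to $[-\Lambda,\Lambda]$, where $\Lambda=1+\sigma^{-1}\sqrt{\ln(2T/\kappa^2)}$. Under $|\psi|^2$, each $\langle g_t,u\rangle$ is Gaussian with variance at most $1/(4\sigma^2)$. So clipping changes no value outside a set of mass $\kappa^2$. Prepare a uniform superposition over $t\in I$ and rotate one qubit. With $O(1)$ queries, this produces a flag whose probability is
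$$p_u=\frac1{|I|}\sum_{t\in I}\frac{\Lambda+\operatorname{clip}d_t(u)}{2\Lambda}.$$

We now use amplitude-to-phase conversion ([15], as stated in [10, Lemma 2.11]). Given a unitary that preserves $u$ and raises a flag with probability $p_u$, it implements $|u\rangle|0\rangle\mapsto e^{isp_u}|u\rangle|0\rangle$ within error $\kappa$, using the unitary and its inverse $O(s+\log(1/\kappa))$ times. Taking $s=2\Lambda$ gives the average clipped phase, up to a global phase. The cost is $O(\sigma^{-1}\log T)$ queries.

After $m$ additions, the distance from $e^{i\langle S,u\rangle}\psi$ has four contributions: $\kappa$ from the initial state, $4\kappa$ from clipping, $2m\kappa$ from the phases, and $m\kappa$ from the conversions. Their sum is at most $\delta$. ∎

**Lemma 3.**

*Proof.* Draw an anchor $z'$ near $y$, and let $\ell'$ be the tangent plane of $f_t$ there. Evaluate $f_t$ at $z$ and $z'$. Estimate both gradients by Lemma 2, and project the estimates onto the unit ball. With probability $1-O(\delta)$, this gives a $2$-Lipschitz affine function $a$ with $|a-(\ell'-\ell_t)|\le r$ on $K$.

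Put $h=\max\{0,a-3r\}$. Since $\ell'\le f_t$ and $\Delta_t\ge0$, we have $h\le\Delta_t$ on $K$. Since $\Delta_t(\mu)\le2r$, we have $a(\mu)\le3r$ and so $h(\mu)=0$. Since $\ell'(y)\ge f_t(y)-2r$, we have $h(y)\ge\Delta_t(y)-6r$. ∎

**Lemma 4.**

*Proof.* In (a), the upper bound is the Brascamp–Lieb inequality [5]. Positivity holds because $p$ has a density.

If $\|a\|_\Sigma=1$, then $Y=\langle a,x-\mu\rangle$ is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$, and satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|>s]\le e^{1-s}$ [20, Section 5].

For (b), we have $\langle a,y-\mu\rangle\le1/10$ and $\Pr[Y\ge1/10]\ge1/e-1/10>1/4$. If $y$ were outside $K$, some closed half-space containing it would have measure zero.

For (c), the tail bound gives $\mathbb E|Y|^j\le e\,j!$. Hence, for $0\le s\le1/2$,
$$\mathbb Ee^{sY}\le1+e\sum_{j\ge2}s^j\le1+2es^2\le e^{6s^2}.\qquad∎$$

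**Lemma 5.**

*Proof.* Write $f_t(x_t)-\ell_t(\mu)=\langle g_t,x_t-\mu\rangle+\Delta_t(x_t)$. Condition on the history before batch $j$, which determines whether $j\le\tau$.

The index $s'$ is independent of the predictions in the batch. By Lemma 3, the conditional mean of $\frac1B\sum_{t\in I_j}\Delta_t(x_t)$ is at most that of $w_j+1/T$.

For the linear part, average over $s$ and use $\|\hat g-g_s\|\le1/T$. This gives
$$\begin{aligned}\mathbb E\,\frac1B\sum_{t\in I_j}\langle g_t,x_t-\mu\rangle&\le-\eta\langle\bar g_j,\hat S_{j-1}\rangle_\Sigma-\frac\eta{B^2}\sum_{\substack{s,t\in I_j\\ s<t}}\langle g_s,g_t\rangle_\Sigma+\frac\eta{\lambda T}\\&\le-\eta\langle\bar g_j,\hat S_{j-1}\rangle_\Sigma-\frac\eta2\|\bar g_j\|_\Sigma^2+\frac{2\eta}{\lambda B}.\end{aligned}$$
The second step uses $\|g_t\|_\Sigma^2\le1/\lambda$.

The terms $\langle\bar g_j,S_{j-1}\rangle_\Sigma+\frac12\|\bar g_j\|_\Sigma^2$ sum to $\frac12\|S_\tau\|_\Sigma^2$. By (2), it follows that
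$$\mathbb E\,\Phi\le\mathbb E\Big[w-\frac\eta2\|S_\tau\|_\Sigma^2+\alpha\tau\Big]-\eta\,\mathbb EY,\qquad Y=\sum_{i\le\tau}\big\langle\xi_i,\,S_{\min\{b(i),\tau\}}-S_i\big\rangle_\Sigma .$$

It remains to handle the dependence of $\tau$ on the noise. Let $J$ be the largest available batch index such that $\|S_j\|_\Sigma\le2\theta$ for all $j\le J$. Given the past and the anchor, $J$ is deterministic. By (3), $\tau\le J$.

Define $Y'$ like $Y$, but with $\min\{b(i),J\}$ in place of $\min\{b(i),\tau\}$. The event $i\le\tau$ is determined before $\xi_i$ is drawn, and $\xi_i$ has mean zero. Hence $\mathbb EY'=0$.

The sums $Y$ and $Y'$ differ only in terms with $i\le\tau<b(i)$. There are at most $L$ of these, and each difference is at most $4\theta\rho/\sqrt\lambda$. Thus $\eta|\mathbb EY|\le4\eta\theta\zeta\le\theta^2$. ∎

**Lemma 6.**

*Proof.* Let $H=\sum_jh_j$. By the Cauchy–Schwarz inequality,
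$$M\ge-\tfrac12\ln\mathbb E_p\,e^{-2\langle\tilde S,x-\mu\rangle}-\tfrac12\ln\mathbb E_p\,e^{-2H}.$$
By (3), $\|\tilde S\|_\Sigma\le\theta+3\zeta\le2\theta$. So Lemma 4(c) bounds the first term below by $-48\theta^2$.

The second term is nonnegative, so we may assume $w>0$. By (1), each $w_j$ is at most $2\|x_{s'}-\mu\|\le0.004$. The stopping rule then gives $w\le49\theta^2+0.004<1/32$.

For each $j$ with $w_j>0$, let $y_j=\mu+16(x_{s'}-\mu)$, where $s'$ is the index drawn in batch $j$. Convexity and $h_j(\mu)=0$ give $h_j(y_j)\ge16w_j$. Since $h_j$ is a hinge, $h_j\ge16w_j$ on a closed half-space $Z_j$ containing $y_j$. By (1) and Lemma 4(b), $p(Z_j)\ge1/4$.

Jensen's inequality now gives
$$\mathbb E_p\,e^{-2H}\le\sum_{j:\,w_j>0}\frac{w_j}w\,\mathbb E_p\,e^{-32w\mathbf 1_{Z_j}}\le1-\frac{1-e^{-32w}}4\le1-4w .$$
So the second term is at least $2w$. ∎

**Lemma 7.**

*Proof.* Fix $a\in\{\pm1\}^n$. Let $P_a(\vartheta)$ be the probability that $\langle a,y\rangle>\sqrt n\|y\|/5$ when $\beta b$ is replaced by $\vartheta\in[-1,1]^n$ in (7). This is a polynomial of degree at most $2q$ with values in $[0,1]$. We must bound $\mathbb E_aP_a(\beta a)$.

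For $b\in\{\pm1\}^n$, the function $\phi\mapsto P_a(b\sin\phi)$ is a trigonometric polynomial of degree at most $2q$. By Bernstein's inequality, its $d$th derivative is bounded by $(2q)^d$.

Take $d=\lceil n/1000\rceil$. Let $R_a(b)$ be the Taylor polynomial of order $d-1$ at $0$, evaluated at $\arcsin\beta\le\pi\beta/2$. With $c_0=e^{-21}/(1000\pi)$,
$$|P_a(\beta b)-R_a(b)|\le\frac{(\pi q\beta)^d}{d!}\le(1000\pi ec_0)^d\le e^{-n/50}.$$

The homogeneous part of $P_a$ of degree $j$ is multiplied by $\sin^j\phi$, so $R_a$ has degree less than $d$ in $b$. It therefore has at most $(1000e)^{n/1000}\le e^{n/100}$ nonzero Fourier coefficients. Each has absolute value at most $\mathbb E_b|R_a(b)|$. Consequently,
$$P_a(\beta a)\le e^{-n/50}+e^{n/100}\big(\mathbb E_bP_a(\beta b)+e^{-n/50}\big).$$

When $a$ and $b$ are independent, the output is independent of $a$. Hoeffding's inequality then gives $\mathbb E_{a,b}P_a(\beta b)\le e^{-n/50}$. Averaging over $a$ finishes the proof. ∎

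**Lemma 8.**

*Proof.* We use Erdős's antichain argument [12]. Consider two trajectories of (10) with $S'_{t-1}\ge S_{t-1}$. Since the sign function is monotone,
$$S'_t-S_t\ge S'_{t-1}-S_{t-1}+(r'_t-r_t)/2 .$$
So for $t>k$, given $r_1,\dots,r_{t-k-1}$, the integer $S_{t-1}$ is strictly increasing in each of $r_{t-k},\dots,r_{t-1}$. Its level sets are antichains. By Sperner's theorem, each has probability at most $1/\sqrt k$. Hence
$$\Pr\big[|a_t|\le A\ \big|\ r_1,\dots,r_{t-k-1}\big]\le(2A+1)/\sqrt k\le1/16 .$$
The conditioning determines $a_1,\dots,a_{t-k}$.

If $|a_t|\le A$ in at least half of all rounds, then the same holds within some residue class modulo $k$. Such a class has $m\ge\lfloor T/k\rfloor$ rounds, of which at most one has $t\le k$. A union bound over its subsets gives probability at most $2^m16^{1-m/2}=16\cdot2^{-m}$. Sum over the $k$ classes. ∎
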